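# The Stability Region of Redundancy-$d$ with FIFO Service in the Limit of Widely Spread Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Redundancy-$d$ (R($d$)), each job places tasks in $d$ of $K$ FIFO queues, chosen at random, and leaves when one task completes. We study the standard model in which a task's service time is the size of its job times a slowdown. The slowdowns of a job are exchangeable, have finite mean, are independent of its size, and have a minimum that is not almost surely zero. They may depend on each other arbitrarily.

For every $K$, $d$ and such slowdown law, we find the exact limit of the stability threshold as the load becomes spread over many orders of magnitude of job size. Examples are Pareto sizes with index tending to one and lognormal sizes with growing variance. The limit is given by an explicit rational recursion, and the convergence is uniform in $K$. For large $K$ the recursion reduces to a closed form integral.

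The integral also gives bounds for every job size distribution with finite mean. It gives a stability guarantee when slowdowns are i.i.d. with decreasing hazard rate, and an upper bound for large $K$ when tasks are identical. In both cases the constant is best possible as $K\to\infty$.

**Index Terms:** Redundancy routing, stability region, heavy tails, Lyapunov functions, sticky particles.

## I. Introduction

Replication protects a job against a slow server, but lets several servers spend time on the same job. Whether it raises or lowers capacity depends on how long these service periods overlap. Under FIFO the overlap is set by the differences between the workloads, which replication itself creates. For this reason the stability region of R($d$) for general service times is an open problem [5].

We write the service times of a job's tasks as $B_j=XS_j$, where $X$ is the job size and $S_1,\dots,S_d$ are slowdowns. This is the S&X model of Gardner et al. [6], with dependent slowdowns allowed. Put
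$$m_j=\mathbb E[S_1\wedge\dots\wedge S_j],$$
choose the time unit so that $\mathbb E X=1$, and let $\lambda^*$ be the critical arrival rate. Closed forms for $\lambda^*$ are known in the following cases:

(i) For i.i.d. exponential tasks, $\lambda^*=K/m_1$ [2].

(ii) For $K=d$, $\lambda^*=1/m_d$. This value is a lower bound for every $K$. At fixed $K$ it is asymptotically attained by scaled Bernoulli tasks [3].

(iii) For identical exponential tasks and $K=d+1$, $\lambda^*=2/m_1$ [4].

Beyond these, the threshold has implicit descriptions through a saturated system [4], [8]. There are also numerical mean-field methods [9] and comparisons with no replication [7].

The closest work is that of Mendelson [1]. He bounds the work that a job can bring and obtains a closed form guarantee $\lambda_{lb}\le\lambda^*$ in terms of $K$ and $m_1,\dots,m_d$. For large $K$ it behaves like $K/(m_1+\dots+m_d)$, which is below the capacity $K/m_1$ without replication.

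We show that the same $d$ numbers determine the threshold exactly in the limit
$$\eta:=\sup_{t>0}\ t\,\mathbb P(X>t)\longrightarrow0 .$$
Small $\eta$ means that no single scale of job sizes carries much of the load. Pareto sizes with index $\alpha>1$ have $\eta=1-1/\alpha$, and indices near one have been measured in computer workloads [11].

Informally, our main result is that $\lambda^*/\Lambda_K\to1$ uniformly in $K$, where $\Lambda_K$ is an explicit rational function of $m_1,\dots,m_d$. For example, when $d=2$,
$$\Lambda_3=\frac1{m_2}+\frac1{m_1},\qquad \Lambda_4=\frac1{m_2}+\frac{25}{12m_1+m_2},\qquad \lim_{K\to\infty}\frac{\Lambda_K}K=\frac{(m_1/m_2)^{m_2/(m_1-m_2)}-1}{2m_2}.$$

For a fixed size distribution, $\Lambda_K$ is in general only an approximation. However, the limit is extremal in two important cases. Write $\bar\Lambda=\lim_K\Lambda_K/K$.

- For i.i.d. slowdowns with decreasing hazard rate, the system is stable whenever $\lambda<(K-d+1)\bar\Lambda$, for every $K$ and every size distribution. Unlike $\lambda_{lb}$, this bound can certify that replication increases the capacity of a large system.
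- For identical tasks, no size distribution achieves more than $(1+o(1))K\bar\Lambda$ as $K\to\infty$. For $d=2$ this is a fraction $(e-1)/2$ of the capacity without replication.

As in [1], we use one-step drifts. The new ingredient is a Lyapunov function whose drift is asymptotically the same in every state, so that it proves stability and instability together.

Section II describes the model. Section III states, discusses and proves the results. Section IV compares the formulas with published numerical values.

We write $[x]^+=x\vee0$, and $\|\cdot\|$ for the maximum norm. A scalar added to a vector is added to each coordinate. The indicator vector of $\{a+1,\dots,b\}$ is $\mathbf 1_{(a,b]}$.

## II. Redundancy routing model

There are $K$ unit speed FIFO servers with infinite buffers, and $2\le d\le K$.

**Arrival.** Jobs arrive at times $t_1<t_2<\cdots$ at rate $\lambda$. The arrival process is either Poisson or, as in [1], slotted Bernoulli with arrival probability less than one.

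**Routing.** Each job sends tasks to a uniformly chosen tuple $(i_1,\dots,i_d)$ of distinct servers. The first completion cancels the other tasks.

**Service time distribution.** Jobs are i.i.d. and independent of arrivals and routing. The following assumption holds throughout.

**Assumption II.1.** The task at server $i_j$ requires time $B_j=XS_j$. The size $X\ge0$ has mean one. The vector $S=(S_1,\dots,S_d)$ is nonnegative, exchangeable and independent of $X$, and $0<m_d\le m_1<\infty$.

Taking $X\equiv1$ gives a general exchangeable service law. Taking $S_j\equiv1$ gives identical tasks.

**Spread of the job sizes.** Let $\hat X$ be the size-biased version of $X$, so that $\mathbb P(\hat X\le t)=\mathbb E[X;X\le t]$. Let $\sigma(t)=\mathbb E[X\wedge [t]^+]$. For $t>0$,
$$\sigma(t)=\int_0^t\mathbb P(X>s)\,ds=\mathbb P(\hat X\le t)+t\,\mathbb P(X>t).$$
Hence, for $A\ge1$,
$$\sigma(At)-\sigma(t)\le\eta\log A,\qquad \sigma(t)-\eta\le\mathbb P(\hat X\le t)\le\sigma(t). \tag{1}$$

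Small $\eta$ does not require infinite moments. A Pareto variable of index one on $[1,\infty)$, capped at $L$ and rescaled to mean one, has $\eta=1/(1+\log L)$. If $\log X$ is normal with standard deviation $s$, then $\eta\le 1/(s\sqrt{2\pi})$.

**Workload.** A job acts on a vector $x\in\mathbb R^K$ by the random map $T$ given by [1], [3]
$$(Tx)_{i_k}=x_{i_k}\vee\min_j\,(x_{i_j}+B_j),\qquad k=1,\dots,d,$$
with the other coordinates unchanged. This map is monotone and commutes with adding constants, so it is nonexpansive. Also, $x\le Tx\le x+\max_jB_j$. With $t_0=0$, the workloads just after the $n$th arrival satisfy
$$W(n)=T_n\big([W(n-1)-(t_n-t_{n-1})]^+\big).$$
We call the system *stable* if it returns to the empty state in finite mean time.

**Saturated system.** Let $Z(n)=T_n\cdots T_1(0)$. By the subadditive ergodic theorem, $\max Z(n)/n$ converges almost surely and in mean to a constant $\gamma$. Each job adds at least $\min_jB_j$ to the sum of the coordinates, so $\gamma\ge m_d/K$. Set $\lambda^*=1/\gamma$.

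The *drift* of a function $\Psi$ at $x$ is $\mathbb E\Psi(Tx)-\Psi(x)$. Part (i) below is the saturation rule of Baccelli and Foss [10].

**Proposition II.2.**

(i) *The system is stable if $\lambda<\lambda^*$. If $\lambda>\lambda^*$, then $\max W(n)\to\infty$ almost surely.*

(ii) *Suppose that $|\Psi(x)-\max x|\le C(1+\max x-\min x)$ on the state space of $Z$. If the drift of $\Psi$ is at most $b$ in every state, then $\gamma\le b$. If it is at least $b$ in every state, then $\gamma\ge b$.*

*Proof.* (i) Induction gives
$$Z(n)-t_n\le W(n)\le[\max W(0)-t_n]^++Z(n).$$
The first inequality proves the claim for $\lambda>\lambda^*$.

If $\lambda<\lambda^*$, choose $N$ with $\mathbb E\max Z(N)<N/\lambda$. Applied to successive batches of $N$ jobs, the second inequality bounds $\max W(kN)$ by the sojourn times of a stable GI/GI/1 queue. So $W$ returns to a bounded set in finite mean time. From that set, one long interarrival time empties the system with probability bounded away from zero.

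(ii) Resampling one job changes $Z_i(n)$ by at most the larger of its old and new values of $\max_jB_j$. The Doob martingale of $Z_i(n)$ therefore has uniformly integrable increments, and truncating them gives $\mathbb E|Z_i(n)-\mathbb EZ_i(n)|=o(n)$.

By symmetry, $\mathbb EZ_i(n)$ does not depend on $i$. Hence $\mathbb E[\max Z(n)-\min Z(n)]=o(n)$, and so $\mathbb E\Psi(Z(n))=\gamma n+o(n)$. Summing the drifts completes the proof. ∎

**Remark II.3.** If the $d$ largest coordinates of $x$ are equal, the same holds for $Tx$ [3, Property 1]. Indeed, a job that raises the maximum brings all its servers to the new maximum.

## III. Main results

### A. Statements

Rank the servers from the largest workload to the smallest. A *block* is a nonempty interval of ranks $(a,b]$ with $b\ge d$ and either $a=0$ or $a\ge d$. For a block of length $n=b-a$, put
$$w_j=\binom nj\binom a{d-j}m_j,\qquad 1\le j\le n\wedge d .$$
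Define its *speed* $u(a,b)$ by
$$u(a,b)=\sum_{j:\,w_j>0}w_j\theta_j,\qquad \theta_n=1,\qquad \theta_j=\frac{u(a+j,b)-u(a,b)}{u(a+j,b)-u(a,a+j)}\quad(j<n). \tag{2}$$
Given the speeds of shorter blocks, (2) is one linear equation for $u(a,b)$. Proposition III.4 shows that it is well posed. Thus $O(K^2d)$ arithmetic operations yield
$$\Lambda_K=\binom Kd\Big/u(0,K).$$

**Theorem III.1.** *Fix $K$, $d$ and the law of $S$. Then $\lambda^*\to\Lambda_K$ along every sequence of size distributions with $\eta\to0$. If $\mathbb ES_1^2<\infty$, then*
$$|\lambda^*-\Lambda_K|\le C\eta\log(2/\eta),$$
*where $C$ depends only on $K$, $d$ and the law of $S$.*

For $0\le p<1$, define
$$r(p)=\sum_{j=1}^d j\,m_j\binom dj(1-p)^jp^{d-j},\qquad J(p)=\exp\Big(-\int_0^p\frac{d\,m_1q^{d-1}}{r(q)}\,dq\Big),$$
$$\phi(p)=\frac{J(p)}{r(p)},\qquad \bar\Lambda=\int_0^1\phi(p)\,dp. \tag{3}$$

**Theorem III.2.** *Fix $d$ and the law of $S$. Then $\lambda^*/K\to\bar\Lambda$ as $K\to\infty$ and $\eta\to0$, at any relative rates. Consequently $\Lambda_K/K\to\bar\Lambda$, and*
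$$\sup_{K\ge d}\Big|\frac{\lambda^*}{\Lambda_K}-1\Big|\to0\qquad\text{as }\eta\to0 .$$

The next theorem places no condition on $\eta$.

**Theorem III.3.** *Let $X$ have any distribution with mean one.*

(i) *Suppose that the slowdowns are i.i.d. and that $\mathbb P(S_1>s)$ is log-convex on $[0,\infty)$. Then, for all $K\ge d$,*
$$\lambda^*\ge(K-d+1)\bar\Lambda.$$

(ii) *Suppose that $S_j\equiv1$. Then, for all $K>ed^3$,*
$$\lambda^*\le \frac{K\bar\Lambda}{1-ed^3/K}.$$

*Moreover, $\lim_K\inf_X\lambda^*/K=\bar\Lambda$ in case (i), and $\lim_K\sup_X\lambda^*/K=\bar\Lambda$ in case (ii).*

### B. Intuition and discussion

**Intuition for $\Lambda_K$.** A state has fewer than $K$ gaps between consecutive workloads. When $\eta$ is small, almost all the load comes from jobs for which each gap is either negligible or enormous. Such a job sees blocks of tied servers, far apart. It runs only in the lowest block that it samples. If it samples $j$ servers there, it lifts them by its size times the minimum of $j$ slowdowns. This is why only the $m_j$ matter.

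A lift of height $h$ splits the block. The lower part is faster and catches up, after which the block is ahead of its undisturbed position by $\theta_jh$. Equation (2) says that these displacements add up to the speed of the block.

**Intuition for $\bar\Lambda$.** Suppose that a fraction $p$ of the servers are high and far from each other, and that the rest are tied. A job of unit size brings mean work $r(p)$ to the tied group. It brings work at density $dm_1q^{d-1}$ to the servers at quantile $q<p$.

The weight $\phi$ makes the weighted incoming work independent of $p$. Indeed, $J'=-dm_1p^{d-1}\phi$, so
$$\phi(p)r(p)+\int_0^p d\,m_1q^{d-1}\phi(q)\,dq=1 .$$
Also $dm_d(1-p)\le r(p)\le dm_1(1-p)$. Therefore $J(1-)=0$, the integral $\bar\Lambda$ is finite, and
$$J(p)=\int_p^1 d\,m_1q^{d-1}\phi(q)\,dq. \tag{4}$$

**Origin of the tools.** Sticky particle dynamics arise as small noise limits of rank-based diffusions [12]. Building a Lyapunov function from deterministic paths and then smoothing it is in the spirit of [13]. The function used in Proposition III.5 is a variant of the optimized certainty equivalent [14]. The flux $Q$ below is the usual mean-field one [8], [9].

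**Special cases.** For $K>d$, equation (2) with $a=0$ gives
$$\Lambda_K=\frac1{m_d}+\frac{\binom Kd-1}{u(d,K)}.$$
The first term is the bound of [3]. In particular, $\Lambda_{d+1}=1/m_d+1/m_1$.

If $m_j=m_1/j$, as for i.i.d. exponential slowdowns, then
$$u(a,b)=\frac{m_1}{b-a}\Big(\binom bd-\binom ad\Big),\qquad \Lambda_K=\frac K{m_1}.$$

If $S_j\equiv1$, then
$$\phi(p)=\frac1d\exp\Big(\sum_{j=1}^{d-1}\frac{p^j}j\Big)\le e. \tag{5}$$

**Example calculation.** Let $d=2$ and $\beta=m_1/m_2-1$. Then $r(p)=2m_2(1-p)(1+\beta p)$ and $J(p)=(1-p)(1+\beta p)^{1/\beta}$. Hence
$$\bar\Lambda=\frac{(1+\beta)^{1/\beta}-1}{2m_2},$$
which is read as $(e-1)/(2m_2)$ when $\beta=0$.

The proofs rest on two auxiliary propositions.

**Proposition III.4 (Lower blocks are faster).** *Equation (2) determines $u$ uniquely, and*
$$\binom a{d-1}m_1\le u(a,b)\le\binom{b-1}{d-1}m_1. \tag{6}$$
*In particular, adjacent blocks $(a,c]$ and $(c,b]$ satisfy $u(c,b)-u(a,c)\ge m_1$.*

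*Proof.* The last claim follows from (6), because $\binom c{d-1}-\binom{c-1}{d-1}\ge1$ for $c\ge d$.

We prove (6) by induction on $n=b-a$. If $w_j>0$ and $j<n$, then $a+j\ge d$. So $(a,a+j]$ and $(a+j,b]$ are shorter blocks, and the denominators in (2) are positive. The right side of (2) is then a nonincreasing affine function of the unknown, so the solution is unique.

Substitute the upper bound in (6) for the unknown. Then $\theta_j\le0$ for $j<n$. The term $j=n$, if present, equals $\binom a{d-n}m_n\le\binom{b-1}{d-1}m_1$. So the solution is at most the upper bound.

Substitute the lower bound. Then every $\theta_j\ge1$, and the right side is at least $w_1=n\binom a{d-1}m_1$. So the solution is at least the lower bound. ∎

For a state $x$, let $Y(t)$ be the fraction of coordinates that exceed $t$. The number of servers that the next job lifts across level $t$ is
$$\Delta(t)=\sum_{k=1}^d\mathbf 1\{x_{i_k}\le t\}\prod_{j=1}^d\mathbf 1\{x_{i_j}+B_j>t\}.$$
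Note that $\Delta\le d$ and $\int\Delta\,dt\le\sum_jB_j$.

For nonincreasing $y:\mathbb R\to[0,1]$ and for $\chi:[0,1]\to[0,1]$, define
$$Q_y^\chi(t)=d\,\mathbb E\Big[\big(y(t-B_1)-y(t)\big)\prod_{j=2}^d\chi\big(y(t-B_j)\big)\Big].$$
We omit $\chi$ when it is the identity.

If the servers were sampled independently, $\mathbb E\Delta$ would equal $Q_Y$. Given $i_1$, the two sampling schemes can be coupled to agree except with probability at most $d^2/K$. Hence
$$\int|\mathbb E\Delta(t)-Q_Y(t)|\,dt\le d^3m_1/K. \tag{7}$$

**Proposition III.5 (Comparison with a profile).** *Let $y$ be continuous and nonincreasing, with $y=1$ on $(-\infty,0]$ and $y(\infty)=0$. Let $0<\epsilon<1$, and let $\chi_\pm(p)$ be $p\pm\epsilon$ clipped to $[0,1]$. Let $\mathcal F$ be the set of functions $\psi\ge0$ that vanish at $\pm\infty$, have total variation at most $4/\epsilon^2$, and satisfy $\int\psi\,|dy|=1$. Then*
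$$\inf_{\psi\in\mathcal F}\int\psi\,Q_y^{\chi_-}dt-\frac{3d^3m_1}{\epsilon^2K}\ \le\ K\gamma\ \le\ \sup_{\psi\in\mathcal F}\int\psi\,Q_y^{\chi_+}dt+\frac{3d^3m_1}{\epsilon^2K}.$$

*Proof.* Let $G(z)=([z]^+/\epsilon)^2$.

*Upper bound.* Set $e_c(t)=Y(t+c)-y(t)$ and
$$\Psi(x)=\min_c\Big\{c+\int G(e_c(t))\,dt\Big\}.$$
The expression in braces is continuously differentiable in $c$. Its derivative is one minus the total size of the jumps of $G(e_c)$. The derivative tends to $1$ as $c\to\infty$, and to $1-\epsilon^{-2}<0$ as $c\to-\infty$. So the minimum is attained, and at a minimizer the jumps total one.

The function $\Psi$ is monotone and commutes with adding constants, so Proposition II.2(ii) applies to it.

Translate $x$ so that $c=0$ is a minimizer. Put $e=e_0$ and $\psi=G'(e)$. The function $G(e)$ vanishes at $\pm\infty$ and jumps only downwards. Between jumps it increases by $\psi\,|dy|$. Therefore $\int\psi\,|dy|=1$ and $G(e)\le1$.

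It follows that $Y\le\chi_+(y)$ and $\psi\le2/\epsilon$. Since $e$ has total variation at most $2$, we also have $\psi\in\mathcal F$.

A job adds $\Delta/K$ to $e$. We keep $c=0$ after the job. Taylor's formula and (7) give
$$K\big(\mathbb E\Psi(Tx)-\Psi(x)\big)\le\int\psi\,Q_Y\,dt+\frac{3d^3m_1}{\epsilon^2K}.$$

Fix $B$, and let $\pi(t)=\prod_{j\ge2}\chi_+(y(t-B_j))$. This function is nonincreasing. By convexity of $G$,
$$\begin{aligned}\int\psi(t)\pi(t)\big(e(t-B_1)-e(t)\big)dt&\le\int\pi(t)\big(G(e(t-B_1))-G(e(t))\big)dt\\&=\int\big(\pi(t+B_1)-\pi(t)\big)G(e(t))\,dt\le0 .\end{aligned} \tag{8}$$
Together with $Y\le\chi_+(y)$, this gives $\int\psi Q_Y\le\int\psi Q_y^{\chi_+}$. The upper bound follows.

*Lower bound.* Now set $e_c(t)=y(t)-Y(t+c)$ and
$$\Psi(x)=\max_c\Big\{c-\int\big[G(e_c(t))-G(y(t))\mathbf 1\{t>0\}\big]dt\Big\}.$$
The integrand has compact support. The derivative in $c$ is again one minus the total size of the jumps of $G(e_c)$. It now tends to $1$ at $-\infty$ and to $1-\epsilon^{-2}$ at $+\infty$.

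Translate so that $c=0$ is a maximizer. Then $G(e)$ jumps upwards by a total of one, and decreases by $\psi\,|dy|$ between jumps. As before, $\psi\in\mathcal F$, $\psi\le 2/\epsilon$ and $Y\ge\chi_-(y)$.

A job subtracts $\Delta/K$ from $e$. So $K$ times the drift is at least $\int\psi Q_Y-3d^3m_1/(\epsilon^2K)$. Inequality (8) holds with $\chi_-$ in place of $\chi_+$. The shift of variable is valid because $G(e)$ has bounded variation and vanishes at $\pm\infty$. Since $Y=y-e$, we obtain $\int\psi Q_Y\ge\int\psi Q_y^{\chi_-}$. ∎

### C. Proofs of main results

**Proof of Theorem III.1.** Constants in this proof depend only on $K$, $d$ and the law of $S$. Put $S^*=\max_jS_j$. We always sort states. By Remark II.3, they then stay in the cone
$$\mathcal C=\{x:x_1=\dots=x_d\ge x_{d+1}\ge\dots\ge x_K\}.$$
Write $g_c=x_c-x_{c+1}$ for the gaps.

*Step 1: the Lyapunov function.* A set $A\subset\{d,\dots,K-1\}$ cuts the ranks into blocks. Let $\mathcal C_A$ be the face of $\mathcal C$ on which $g_c=0$ for all $c\notin A$. Let $u_A$ be the vector that equals $u(a,b)$ on each of these blocks $(a,b]$.

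Define a deterministic flow on $\mathcal C$ as follows. While the set of positive gaps is $A$, the state moves with velocity $u_A$. By Proposition III.4, every positive gap shrinks at rate at least $m_1$. Blocks merge when they meet, and eventually all coordinates move together at speed $u(0,K)$.

Define $\Psi(x)$ by requiring that the flow started at $x$ be at $\Psi(x)+t\,u(0,K)$ for all large $t$. Then $\Psi$ commutes with adding constants, and it increases at rate $u(0,K)$ along the flow.

We claim that each $\mathcal C_A$ is covered by finitely many closed cones on which $\Psi$ is linear, each defined by linear inequalities in the gaps. This is clear for $A=\emptyset$. Otherwise, for $x\in\mathcal C_A$,
$$\Psi(x)=\Psi(x+\tau u_A)-\tau\,u(0,K),\qquad \tau=\min_{c\in A}\frac{g_c}{(u_A)_{c+1}-(u_A)_c}.$$
On the cone where $c$ attains the minimum, $x\mapsto x+\tau u_A$ is a linear map into $\mathcal C_{A\setminus\{c\}}$. The claim follows by induction on $|A|$. In particular, $\Psi$ is Lipschitz on $\mathcal C$.

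*Step 2: smoothing.* Fix $\delta\in(0,1]$. Let $L$ be the random linear map that keeps the first coordinate and multiplies the gaps by independent uniform variables on $[1,1+\delta]$. It preserves every face, and $\|Lz-z\|\le2K\delta\|z\|$ for all $z$. Set
$$\tilde\Psi(x)=\mathbb E\Psi(Lx).$$
This function is Lipschitz, uniformly in $\delta$, and commutes with adding constants. So Proposition II.2(ii) applies to it.

Let $x$ have positive gap set $A$, and let $g$ be its smallest positive gap ($g=\infty$ if there is none). Let $\rho\le g/4$ be the largest radius such that $\Psi$ is linear on the $\rho$-neighbourhood of $Lx$ in $\mathcal C_A$. We claim that
$$\mathbb P(\rho\le t)\le Ct/(\delta g),\qquad t>0. \tag{9}$$
This is trivial for $t\ge g/4$. For smaller $t$, the event forces one of the finitely many nonzero linear forms that define the cones to be $O(t)$ at $Lx$. Choose a gap that appears in this form, and condition on the multipliers of all other gaps. The form is then uniform on an interval of length at least $\delta g/C$. This proves (9).

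For each block $I$ of $x$, let $p_I$ be the derivative of $\Psi$ at $Lx$ in the direction $\mathbf 1_I$. These derivatives exist almost surely and are bounded. Differentiating along the flow gives
$$\sum_Ip_I\,u(I)=u(0,K). \tag{10}$$

*Step 3: a job of fixed size $s$.* Let $I=(a,b]$ be the block of lowest workload that the job samples, and suppose that it samples $j$ servers there. Let $h$ be $s$ times the minimum of their slowdowns. The pair $(I,j)$ has probability $\binom{b-a}j\binom a{d-j}/\binom Kd$. Given this pair, $h$ has mean $sm_j$.

Suppose that $C_0sS^*\le\rho$, where $C_0$ is a large constant. Then only these $j$ servers move, and the new state is $x+h\mathbf 1_{(a,a+j]}$. Moreover,
$$\Psi(Lx+h\mathbf 1_{(a,a+j]})=\Psi(Lx+\theta_jh\mathbf 1_I). \tag{11}$$

For $j=b-a$, identity (11) is trivial. Otherwise, run the flow from both states for time
$$t=\frac h{u(a+j,b)-u(a,a+j)}\le \frac h{m_1}.$$
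No original gap closes during this time if $C_0$ is large. In the first flow, the two parts of $I$ reunite at time $t$, at height $t\,u(a+j,b)$ above the level of $I$ in $Lx$. In the second flow, that height is $\theta_jh+t\,u(a,b)$. The two heights agree by the definition of $\theta_j$. So the two flows coincide from time $t$ on, which proves (11).

By (11), the bound on $\|Lz-z\|$ and local linearity,
$$\Psi(LTx)-\Psi(Lx)=p_I\theta_jh+O(\delta h)\qquad\text{on }\{C_0sS^*\le\rho\}.$$
Off this event, both the left side and $p_I\theta_jh$ are $O(sS^*)$.

By (2) and (10), the mean of $p_I\theta_jh$ given $L$ is
$$\frac s{\binom Kd}\sum_Ip_I\sum_jw_j\theta_j=\frac{s\,u(0,K)}{\binom Kd}=\frac s{\Lambda_K}.$$
Let $D(x,s)$ be the drift of $\tilde\Psi$ at $x$ given $X=s$. Using (9), we obtain
$$\Big|\frac{D(x,s)}s-\frac1{\Lambda_K}\Big|\le C\delta+C\,\mathbb E\Big[S^*\Big(1\wedge\frac{sS^*}{\delta g}\Big)\Big]. \tag{12}$$

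*Step 4: averaging over sizes.* Fix any $x\in\mathcal C$. Call $s>0$ *regular* if no gap of $x$ lies in $[\delta s,s/\delta^2]$.

For regular $s$, close all gaps smaller than $\delta s$. This moves $x$ by at most $K\delta s$. Since $T$ and sorting are nonexpansive, it changes $D(x,s)$ by $O(\delta s)$. The resulting state has $g>s/\delta^2$, so (12) gives
$$\Big|\frac{D(x,s)}s-\frac1{\Lambda_K}\Big|\le C\delta+C\,\mathbb E[S^*(1\wedge\delta S^*)].$$
For all other $s$, the left side is at most $C$.

By (1), the probability that $\hat X$ is not regular is at most $K\eta(1+3\log(1/\delta))$. The drift of $\tilde\Psi$ at $x$ equals $\mathbb E[D(x,\hat X)/\hat X]$. We take $\delta=\eta$ and apply Proposition II.2(ii) in both directions:
$$|\gamma-1/\Lambda_K|\le C\eta\log(2/\eta)+C\,\mathbb E[S^*(1\wedge\eta S^*)].$$
The last term tends to zero by dominated convergence. It is $O(\eta)$ if $\mathbb ES_1^2<\infty$. Since $\gamma\ge m_d/K$, both claims follow. ∎

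**Proof of Theorem III.2.** Put $v=1/\bar\Lambda$. We construct a profile for which both bounds in Proposition III.5 are close to $v$.

*Step 1: the profile.* For $0\le p<1$, let
$$\omega(p)=\frac v{J(p)}\int_p^1\phi(q)\,dq .$$
By (4), $v/\omega(p)$ is a weighted average of $dm_1q^{d-1}$ over $q\in[p,1]$. Hence $dm_1p^{d-1}\omega(p)<v$ and $\omega(1-)=v/(dm_1)$. Also $\omega(0)=1$.

Differentiation gives $r\omega'=dm_1p^{d-1}\omega-v$. So $\omega$ is strictly decreasing, and
$$r(p)|\omega'(p)|+d\,m_1p^{d-1}\omega(p)=v. \tag{13}$$
Let $f$ be the inverse of $\omega$, extended by $f=1$ on $[0,\omega(1-)]$. The profile $y=f\circ\sigma$ satisfies the assumptions of Proposition III.5.

*Step 2: its flux as $\eta\to0$.* Let $P$ and $U$ be independent uniform variables on $(0,1)$, independent of $S$. Use $P$ to generate a variable $V$ with tail function $y$, so that $y(V)=P$ and $\sigma(V)=\omega(P)$. Let $\hat X$ be the $U$-quantile of the size-biased law. By (1), $|\sigma(\hat X)-U|\le\eta$.

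Let $\chi$ be $\chi_+$ or $\chi_-$, and let $h$ be continuous on $[0,1]$. Since $y(t-b)-y(t)=\mathbb P(V\le t<V+b)$, a change of variable gives
$$\int h(\sigma(t))Q_y^\chi(t)\,dt=d\,\mathbb E\int_0^{S_1}h\big(\sigma(V+q\hat X)\big)\prod_{j\ge2}\chi\big(y(V+(q-S_j)\hat X)\big)\,dq. \tag{14}$$
Let $\eta\to0$. There are two cases, both governed by (1).

- If $U<\omega(P)$, then $V/\hat X\to\infty$. The integrand tends to $h(\omega(P))\chi(P)^{d-1}$.
- If $U>\omega(P)$, then $V/\hat X\to0$. For almost every $q$, the integrand tends to
$$h(U)\prod_{j\ge2}\big[\chi(f(U))\mathbf 1\{S_j\le q\}+\chi(1)\mathbf 1\{S_j>q\}\big].$$

The first case has probability $\omega(P)$ given $P$. The second has probability $1-f(U)$ given $U$. We apply dominated convergence and substitute $U=\omega(p)$ in the second case. Then (14) tends to $\int_0^1h(\omega(p))v^\chi(p)\,dp$, where
$$v^\chi(p)=r^\chi(p)|\omega'(p)|+d\,m_1\chi(p)^{d-1}\omega(p),$$
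$$r^\chi(p)=d(1-p)\,\mathbb E\int_0^{S_1}\prod_{j\ge2}\big[\chi(p)\mathbf 1\{S_j\le q\}+\chi(1)\mathbf 1\{S_j>q\}\big]dq .$$

If $\chi$ is replaced by the identity, each factor becomes $p+(1-p)\mathbf 1\{S_j>q\}$, and expanding the product gives $r(p)$. Therefore
$$|r^\chi(p)-r(p)|\le d^2m_1\epsilon(1-p)\le (dm_1/m_d)\,\epsilon\, r(p).$$
By (13), $|v^\chi-v|\le C\epsilon$, where $C$ depends only on $d$ and the law of $S$.

*Step 3: conclusion.* We have shown that the image of the measure $Q_y^\chi\,dt$ under $\sigma$ converges weakly to the image of $v^\chi(p)\,dp$ under $\omega$. The limit has no atoms, so the distribution functions converge uniformly.

For every size law, this limit is also the image of $v^\chi(y)\,|dy|$ under $\sigma$. Since $\sigma$ is monotone,
$$\sup_{t'}\Big|\int_{-\infty}^{t'}Q_y^\chi\,dt-\int_{-\infty}^{t'}v^\chi(y)\,|dy|\Big|\to0 .$$
Fix $\epsilon$ and integrate by parts. Uniformly over $\psi\in\mathcal F$,
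$$\int\psi\,Q_y^\chi\,dt=\int\psi\,v^\chi(y)\,|dy|+o(1)=v+O(\epsilon)+o(1).$$
These error terms do not depend on $K$. Proposition III.5 now gives $\limsup|K\gamma-v|\le C\epsilon$ as $K\to\infty$ and $\eta\to0$. Letting $\epsilon\to0$ proves the first claim.

Given $\epsilon'>0$, choose $K_0$ and $\eta_0$ such that $|\lambda^*/K-\bar\Lambda|\le\epsilon'$ whenever $K\ge K_0$ and $\eta\le\eta_0$. Letting $\eta\to0$ at fixed $K$ gives $|\Lambda_K/K-\bar\Lambda|\le\epsilon'$ for $K\ge K_0$. These two bounds control $\lambda^*/\Lambda_K$ for all $K\ge K_0$. Theorem III.1 covers the finitely many smaller values of $K$. ∎

**Proof of Theorem III.3.** In both cases the slowdowns are i.i.d. Write $\bar F(s)=\mathbb P(S_1>s)$ and $F=1-\bar F$. For a sorted state, define
$$\Psi(x)=\frac1{\bar\Lambda}\sum_{k=1}^Kx_k\int_{(k-1)/K}^{k/K}\phi(p)\,dp .$$
This is a weighted mean of the coordinates, and
$$\Psi(Tx)-\Psi(x)=\frac1{\bar\Lambda}\int\int_{Y(t)}^{Y(t)+\Delta(t)/K}\phi(p)\,dp\,dt. \tag{15}$$
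By scaling, a drift bound that holds in every state for jobs of size one holds for size $s$ after multiplication by $s$. We may therefore take $X\equiv1$.

*Step 1: an auxiliary functional.* For $0\le p<1$, consider functions of the form
$$a(s)=\int\bar F(q+s)\,\mu(dq),\qquad s\ge0,$$
where $\mu$ is a finitely supported measure on $[0,\infty)$ of mass $1-p$. The largest of them is $a_0=(1-p)\bar F$. Put $z=p+a$ and $z_0=p+a_0$, and define
$$\mathcal V(p,a)=1-J(p)+d\,\phi(p)\int_0^\infty az^{d-1}ds .$$
Since $m_j=\int\bar F^j$, we have $d\int a_0z_0^{d-1}=r(p)$. So $\mathcal V(p,a_0)=1$.

For $0<p<1$, let $\kappa=-\phi'(p)/\phi(p)$. The derivative of $\mathcal V(p-\epsilon,a+\epsilon\bar F)$ at $\epsilon=0$ is $d\,\phi(p)H(a)$, where
$$H(a)=\int_0^\infty\big[\kappa az^{d-1}+\bar F\,(z^{d-1}-p^{d-1})-(d-1)az^{d-2}F\big]ds .$$
Because $\mathcal V(p,a_0)=1$ for all $p$, we have $H(a_0)=0$.

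*Step 2: in case (i), $\kappa\ge0$ and $H\le0$.* The hazard rate $h=-\bar F'/\bar F$ is nonincreasing. Hence $|a'|\le ha$, with equality for $a_0$. Let $M(s)=\int_0^s\bar F$, and put
$$\Gamma(s)=F(s)-M(s)h(s)=F(0)+\int_0^s\bar F(q)\big(h(q)-h(s)\big)dq .$$
This function is nonnegative and nondecreasing.

Integration by parts turns the middle term of $H$ into $(d-1)\int Mz^{d-2}|a'|$. Therefore
$$H(a)\le\int az^{d-2}\big(\kappa z-(d-1)\Gamma\big)ds,$$
with equality for $a_0$. Since $H(a_0)=0$, we get $\kappa\ge0$. As $z\le z_0$, it follows that
$$H(a)\le\int\frac{az^{d-2}}{a_0z_0^{d-2}}\,\big(\kappa z_0-(d-1)\Gamma\big)\,a_0z_0^{d-2}\,ds .$$

The function $\kappa z_0-(d-1)\Gamma$ is nonincreasing, and its integral against $a_0z_0^{d-2}ds$ is zero. By log-convexity, $a/a_0$ is nondecreasing. So is
$$\frac z{z_0}=1-\Big(1-\frac a{a_0}\Big)\frac{a_0}{z_0}.$$
Chebyshev's integral inequality now gives $H(a)\le0$.

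*Step 3: in case (ii), $\kappa\le0$ and $H\ge0$.* The sign of $\kappa$ follows from (5). Here
$$H(a)=\int_0^1z^{d-1}\big[\kappa(z-p)+1-(p/z)^{d-1}\big]ds .$$
The bracket is concave in $z\in[p,1]$. It vanishes at $z=p$. It also vanishes at $z=1$, because $H(a_0)=0$. Hence it is nonnegative.

*Step 4: the weighted flux.* For $t\ge\min x$, set
$$a_t(s)=\frac1K\sum_{i:\,x_i\le t}\bar F(t+s-x_i).$$
Then $Q_Y(t)=d\,a_t(0)(Y(t)+a_t(0))^{d-1}$. Below $\min x$, both $Q_Y$ and $\Delta$ vanish.

Follow $\mathcal V(Y(t),a_t)$ as $t$ increases. It equals $1$ at $t=\min x$ and tends to $0$ at infinity. Between the points $x_i$, it decreases at rate $\phi(Y)Q_Y$. At each later point $x_i$, its arguments move in the direction $(-1,\bar F)$, so its jump has the sign of $H$. Consequently,
$$\int\phi(Y)Q_Y\,dt\le1\ \text{ in case (i)},\qquad \int\phi(Y)Q_Y\,dt\ge1\ \text{ in case (ii)}. \tag{16}$$

*Step 5: the drift.* In case (i), $\phi$ is nonincreasing. So (15) is at most $(K\bar\Lambda)^{-1}\int\phi(Y)\Delta\,dt$. Put $\zeta_i=\mathbb P(x_i+S_1>t)$. Maclaurin's inequality for elementary symmetric means gives
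$$\mathbb E\Delta(t)\le\frac dK\sum_{i:\,x_i\le t}\zeta_i\Big(\frac{\sum_{k\ne i}\zeta_k}{K-1}\Big)^{d-1}\le\Big(\frac K{K-1}\Big)^{d-1}Q_Y(t).$$
By (16) and Proposition II.2(ii),
$$\lambda^*\ge K(1-1/K)^{d-1}\bar\Lambda\ge(K-d+1)\bar\Lambda .$$

In case (ii), $\phi$ is nondecreasing. So (15) is at least $(K\bar\Lambda)^{-1}\int\phi(Y)\Delta\,dt$. By (5), (7) and (16), the drift is at least $(1-ed^3/K)/(K\bar\Lambda)$. This proves (ii).

The two limits follow from these bounds and Theorem III.2. ∎

## IV. Numerical comparison

We ran no new simulations. The values below come from (2), from (3), or from the cited papers.

**Identical tasks.** The table compares the limit $\Lambda_K/K$ with the threshold per server reported in [4] for exponential sizes. Exponential sizes have $\eta=1/e$, which is not small. Even so, the values agree within 4%.

| $(K,d)$ | (4,2) | (5,2) | (6,2) | (5,3) | (6,3) | (6,4) |
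|---|---|---|---|---|---|---|
| $\Lambda_K/K$ | 0.731 | 0.764 | 0.785 | 0.560 | 0.594 | 0.448 |
| Exponential sizes [4] | 0.719 | 0.744 | 0.760 | 0.547 | 0.573 | 0.438 |

**Two-point slowdowns.** The experiment in [1] has $K=10$ and i.i.d. service times equal to 10 with probability 0.9 and to 100 otherwise. Thus $m_1=19$ and $m_2=10.9$. Without replication the threshold is $0.526$. For $d=2$, the simulated threshold in [1] is about $0.6$, and $\lambda_{lb}\approx0.34$.

With the same law used for the slowdowns, recursion (2) gives $\Lambda_{10}\approx0.50$. So widely spread job sizes turn the simulated gain from duplication into a loss, although the mean size and the slowdowns are unchanged.

**Weibull slowdowns.** Take $d=2$ and i.i.d. Weibull slowdowns of shape $1/2$, for which $m_2=m_1/4$. As $K\to\infty$, the bound $\lambda_{lb}$ guarantees 80% of the capacity without replication. Theorem III.3 guarantees $2(4^{1/3}-1)\approx117\%$ for every job size distribution with finite mean, and no larger constant holds for all of them.

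## References

[1] G. Mendelson, "A lower bound on the stability region of redundancy-d with FIFO service discipline," *Oper. Res. Lett.*, vol. 49, no. 1, pp. 113–120, 2021.

[2] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, and S. Zbarsky, "Redundancy-d: The power of d choices for redundancy," *Oper. Res.*, vol. 65, no. 4, pp. 1078–1094, 2017.

[3] Y. Raaijmakers, S. Borst, and O. Boxma, "Redundancy scheduling with scaled Bernoulli service requirements," *Queueing Syst.*, vol. 93, 2019. arXiv:1811.06309.

[4] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "On the stability of redundancy models," *Oper. Res.*, vol. 69, 2021. arXiv:1903.04414.

[5] E. Anton, U. Ayesta, M. Jonckheere, and I. M. Verloop, "A survey of stability results for redundancy systems," arXiv:2103.10942, 2021.

[6] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, and B. Van Houdt, "A better model for job redundancy: Decoupling server slowdown and job size," *IEEE/ACM Trans. Netw.*, vol. 25, no. 6, pp. 3353–3367, 2017.

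[7] Y. Raaijmakers and S. Borst, "Achievable stability in redundancy systems," arXiv:2008.03478, 2020.

[8] A. L. Stolyar, "Parallel server systems with cancel-on-completion redundancy," arXiv:2105.14143, 2021.

[9] T. Hellemans, T. Bodas, and B. Van Houdt, "Performance analysis of workload dependent load balancing policies," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, 2019.

[10] F. Baccelli and S. Foss, "On the saturation rule for the stability of queues," *J. Appl. Probab.*, vol. 32, 1995.

[11] M. Harchol-Balter and A. B. Downey, "Exploiting process lifetime distributions for dynamic load balancing," *ACM Trans. Comput. Syst.*, vol. 15, 1997.

[12] B. Jourdain and J. Reygner, "The small noise limit of order-based diffusion processes," *Electron. J. Probab.*, vol. 19, 2014.

[13] P. Dupuis and R. J. Williams, "Lyapunov functions for semimartingale reflecting Brownian motions," *Ann. Probab.*, vol. 22, 1994.

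[14] A. Ben-Tal and M. Teboulle, "An old-new concept of convex risk measures: The optimized certainty equivalent," *Math. Finance*, vol. 17, 2007.
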